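# Inverse optimal control under noisy observations: occupation measures need exponentially more data than trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimal control (IOC) often replaces the demonstrated trajectories by their occupation measure. With exact observations, this discards nothing about the policy. In this work, we ask what is discarded when the observations are noisy, and we show that for finite action sets the loss is exponential. In particular, consider any discounted Markov decision process in dimension $n$ with a bounded transition density and a single-switch property. Estimating its cost to accuracy $\varepsilon$ requires $\exp(c\,\varepsilon^{-1/(2n+1)})$ noisy samples of the occupation measure. For polynomial systems with process noise and informative switching points, $O(\varepsilon^{-2})$ noisy trajectories of logarithmic length suffice, by a least-squares method that needs no value function. Finally, we find the exact minimax rates for an on-off temperature controller. With $M$ trajectories and process noise of amplitude $\sigma$, the rate is $\min\{(\log\log M/\log M)^2,\ \sigma^{-2}M^{-1/2}\}$. For fixed $\sigma>0$, merely forgetting which first reading belongs to which trajectory changes it to $(\log\log M/\log M)^4$.

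## 1. Introduction

Inverse optimal control recovers a cost function from the behaviour of an expert who minimizes it. The expected cost is linear in the occupation measure, so many IOC algorithms begin by reducing the demonstrations to that measure. With exact observations and known dynamics, this is well justified: the factor of the likelihood that involves the policy depends only on which state-action pairs occurred.

Wang, Ringh and Zhang [1] carry this approach over to noisy observations. They deconvolve the moments of the occupation measure and of its time shift, and they establish consistency. However, the likelihood no longer factorizes under noise. It is therefore natural to ask whether the reduction is still harmless.

We show that it is not. With finitely many actions, the cost is encoded in the position of the switching surfaces. Moving a surface changes the occupation measure on a thin shell. After Gaussian blurring, a change of the unknown initial distribution can imitate this almost perfectly. The process noise, on the other hand, has a known law, and its correlation with the *next* action locates the surface. This correlation is lost when consecutive state-action pairs are separated.

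### 1.1. Related works

Occupation measures underlie feature matching [2] and linear programming approaches to IOC [1, 3]. The closest work is [1], which gives no convergence rate. Sharp rates are known for noiseless inverse optimization [4] and for regularized inverse reinforcement learning with exact observations [5]. For linear-quadratic systems, consistent IOC is possible even when the agents cannot be tracked over time [6].

First-order estimating equations appear in gradient-based inverse reinforcement learning [7] and in dynamic discrete choice [8]. They use a differentiable policy model or conditional choice probabilities. Our equations use neither, and they combine the envelope theorem [9] with Stein's integration by parts.

Logarithmic rates for locating a boundary under Gaussian measurement error are classical [10]; see [11] for threshold rules. Our subject is the gap between different summaries of the same controlled process. The lower bounds borrow Gaussian moment matching [12], the elliptical potential lemma from linear bandits [13], and the second-moment formula for broken samples [14, 15].

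### 1.2. The contributions

The results are as follows.

- We prove a logarithmic lower bound for occupation data that holds for each fixed system in a broad class, with no regularity of the switching surfaces (Theorem 4.5(i)).
- We construct a convex IOC algorithm that attains the rate $M^{-1/2}$ from trajectories. This gives the exponential gap (Theorem 4.5(ii)).
- For a scalar linear system with quadratic cost and two actions, we obtain matching upper and lower bounds. Process noise begins to help at amplitude about $M^{-1/4}$, and the polynomial rate rests on a single link in time (Theorems 5.4 and 5.5).

*Notations:* We write $\eta=(x,a)$, and $\nabla$ is the Jacobian with respect to $x$. For $M\ge16$, let $k_M:=\log M/\log\log M$. Positive constants $c,C$ may change from line to line. They do not depend on $M$, the horizon $N$, the degree $k$, or the expert. The symbol $\asymp$ means equality up to such constants.

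## 2. Problem formulation

Let $X\subset\mathbb R^n$ be compact and convex with non-empty interior, and let $\lambda$ be its normalized Lebesgue measure. The action set $A\subset\mathbb R^{n_a}$ is finite, the kernel $Q$ is weak Feller, and the discount factor is $\alpha\in(0,1)$. The cost is $\theta^\top\varphi$, where $\varphi:X\times A\to\mathbb R^{n_\ell}$ is continuous. To fix its scale, $\theta$ ranges over a compact convex subset $\Theta$ of an affine hyperplane that misses the origin.

Let $V_\theta$ be the value function and $(Q^*V)(\eta):=\int V\,\mathrm dQ(\cdot\mid\eta)$. The expert follows a fixed Borel selection
$$\pi_\theta(x)\in\arg\min_{a}\,(\theta^\top\varphi+\alpha Q^*V_\theta)(x,a).\tag{1}$$
The initial state has a $\lambda$-density $\rho$ in $\mathcal D:=\{\rho:\ \tfrac12\le\rho\le2,\ \int\rho\,\mathrm d\lambda=1\}$, so the whole state space is excited. Only $(\theta,\rho)$ is unknown. With $\mu_t$ the law of $\eta_t$, the occupation measure of [1] is
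$$\mu^N:=\gamma\sum_{t=0}^{N-1}\alpha^t\mu_t,\qquad \gamma:=\frac{1-\alpha}{1-\alpha^N}.$$

**Assumption 2.1 (Observation noise).** Every reading of a state or an action is corrupted by independent additive $\mathcal N(0,\sigma_v^2I)$ noise, with $\sigma_v>0$ known. We write $y_t=\eta_t+v_t$.

We compare three kinds of data.

- *Trajectory data* are $M$ independent copies of $(y_0,\dots,y_N)$.
- *Cut data* are the same, except that the $M$ readings $y_0$ are listed in uniformly random order. They still determine the empirical distribution at every time.
- *Occupation data* are $M$ independent noisy readings of $(x,a,x')$, where $(x,a)\sim\mu^N$ and $x'\sim Q(\cdot\mid x,a)$.

The lower bound for occupation data needs one further assumption.

**Assumption 2.2 (Bounded kernel and single switch).** The measures $Q(\cdot\mid\eta)$ have $\lambda$-densities bounded by some $K$. Moreover, $\Theta$ contains a non-degenerate segment $\{\theta(u):u\in[0,1]\}$ such that, for each $x$, the map $u\mapsto\pi_{\theta(u)}(x)$ changes value at most once.

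When there are two actions and $u$ is the price of one of them, the second condition is Whittle's indexability. It then always holds for $\alpha<1/2$, since the difference of the two action values has slope at least $1-\alpha/(1-\alpha)$ in $u$.

The algorithm uses the next two assumptions instead. Below, $v,v'$ are independent $\mathcal N(0,\sigma_v^2I)$ vectors and $\mathrm i=\sqrt{-1}$.

**Assumption 2.3 (Polynomial system).** The dynamics are $x_{t+1}=f(\eta_t)+\xi_t$, with $f(X\times A)+[-\sigma,\sigma]^n\subset X$ and $\sigma>0$. The $\xi_t$ are i.i.d. with density $p_\xi\propto e^{-U}$ on $[-\sigma,\sigma]^n$. The functions $f,\varphi,U$ are polynomials, and $\alpha L<1$, where
$$L:=\max\Big\{1,\ \sup_{\eta\in X\times A}\big(\mathbb E\|\nabla f(\eta+v+\mathrm iv')\|^2\big)^{1/2}\Big\}.$$

This includes the truncated Gaussian process noise used in [1]. For linear dynamics, $L=\max\{1,\|\nabla f\|\}$. Since the coordinates of $v+\mathrm iv'$ are independent and rotation invariant in $\mathbb C$, every polynomial $h$ satisfies
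$$\mathbb E\,h(\eta+v+\mathrm iv')=h(\eta).\tag{2}$$
In particular, $\|\nabla f\|\le L$ on $X\times A$.

Let $S(x)$ be the expected discounted sum of $\varphi$ under $\pi_\theta$ started at $x$, and let $\Lambda:=\varphi+\alpha Q^*S$. Call $x^*$ a *visited switching point* between actions $a\neq a'$ if

- every neighbourhood of $x^*$ meets both $\{\pi_\theta=a\}$ and $\{\pi_\theta=a'\}$ in positive measure, and
- $x^*\in z+(-\sigma,\sigma)^n$ for some $z$ in the support of the law of $f(\eta_0)$.

Its *feature gap* is $\Lambda(x^*,a)-\Lambda(x^*,a')$.

**Assumption 2.4 (Informative switching).** For every $\theta\in\Theta$, the minimizer in (1) is unique at almost every $x$, and the feature gaps of the visited switching points span a space of dimension $n_\ell-1$.

For a single unknown weight, the span condition asks for one visited switching point with a non-zero gap.

**Problem 2.5.** Compare the minimax risks $\inf_{\hat\theta}\sup_{\theta\in\Theta,\rho\in\mathcal D}\mathbb E\|\hat\theta-\theta\|$ for the three kinds of data. We denote them by $\mathcal R_{\rm traj}$, $\mathcal R_{\rm cut}$ and $\mathcal R_{\rm occ}$.

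## 3. The algorithm construction

Throughout this section, Assumptions 2.1, 2.3 and 2.4 hold.

### 3.1. The noiseless case

Define the realized feature sum and its derivative with the actions held fixed,
$$R:=\sum_{t\ge1}\alpha^{t-1}\varphi(\eta_t),\qquad \Gamma:=\sum_{t\ge1}\alpha^{t-1}\nabla\varphi(\eta_t)\nabla f(\eta_{t-1})\cdots\nabla f(\eta_1).$$
Let $\tau_i(\xi):=\sigma^2-(e_i^\top\xi)^2$ and $s_i(\xi):=2e_i^\top\xi+\tau_i(\xi)\partial_iU(\xi)$. Since $\tau_i$ vanishes on the two faces of the cube normal to $e_i$, we have $\partial_i(\tau_ip_\xi)=-s_ip_\xi$ weakly on $\mathbb R^n$. For a polynomial $g$, with $\xi_0=x_1-f(\eta_0)$, put
$$Z_{i,g}:=\big[s_i(\xi_0)g(x_1)-\tau_i(\xi_0)\partial_ig(x_1)\big]R-\tau_i(\xi_0)g(x_1)\,\Gamma e_i.\tag{3}$$

**Proposition 3.1.** The true parameter satisfies $\theta^\top\mathbb EZ_{i,g}=0$ for all $i$ and $g$.

*Proof.* Run the expert from $x$. Let $W(x';x)$ be the expected cost of applying the same actions, with the same process noise, from $x'$. This control is non-anticipative, so $V_\theta(x')\le W(x';x)$, with equality at $x'=x$.

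Because $\alpha L<1$, the function $W(\cdot;x)$ can be differentiated term by term, and its gradient is bounded uniformly in $x$. Hence $V_\theta=\min_xW(\cdot;x)$ is Lipschitz. At each interior point $x$ where $V_\theta$ is differentiable, its gradient equals that of $W(\cdot;x)$. Since $x_1$ has a density, almost surely
$$V_\theta(x_1)=\mathbb E[\theta^\top R\mid\eta_0,x_1],\qquad\nabla V_\theta(x_1)=\mathbb E[\theta^\top\Gamma\mid\eta_0,x_1].$$
Conditionally on $\eta_0$, integration by parts gives $\mathbb E[s_i(\xi_0)(gV_\theta)(x_1)]=\mathbb E[\tau_i(\xi_0)\partial_i(gV_\theta)(x_1)]$. Substituting the two identities proves the claim. ∎

These equations also determine the cost.

**Proposition 3.2.** If $\vartheta^\top\mathbb EZ_{i,g}=0$ for all $i$ and $g$, then $\vartheta$ is a multiple of $\theta$.

*Proof.* Let $F:=\vartheta^\top S$ and $w_i(x):=\mathbb E[\vartheta^\top\Gamma e_i\mid x_1=x]$. Let $\omega_i(x):=\mathbb E[(\tau_ip_\xi)(x-f(\eta_0))]$. These functions and $\partial_i\omega_i$ are bounded, and the hypothesis reads
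$$\int_X\big[\partial_i(\omega_ig)F+\omega_igw_i\big]\,\mathrm dx=0.$$
By approximation, this extends to $g\in C^1$. By mollification, it extends to bounded $g$ with compact support in the interior of $X$ and bounded weak derivative $\partial_ig$.

On a small ball around a visited switching point $x^*$, every $\omega_i$ is bounded away from zero. Taking $g=\zeta/\omega_i$, with $\zeta$ a test function on this ball, shows that $\partial_iF=w_i$ weakly there. Thus $F$ agrees almost everywhere on the ball with a Lipschitz function.

On the other hand, $F=\vartheta^\top\Lambda(\cdot,a)$ on $\{\pi_\theta=a\}$. Each $\Lambda(\cdot,a)$ is continuous, because $S$ is bounded and translation is continuous in $L^1$. Therefore $\vartheta$ is orthogonal to the feature gap at $x^*$. By Proposition 3.1, the same is true of $\theta$. By Assumption 2.4, the vectors orthogonal to all gaps form a line. ∎

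### 3.2. Moment estimation from noisy observations

For a polynomial $h$ of $(\eta_0,\dots,\eta_N)$, let $h^\sharp(y):=\mathbb E_{v'}h(y+\mathrm iv')$, with an independent $v'_t$ at each time. This is a real polynomial, and by (2) it estimates $h$ without bias. It is the Gaussian form [16] of the moment correction in [1].

Let $B_d$ be the matrix with rows $\mathbb EZ_{i,g}^\top$, where $i\le n$ and $g$ runs over the monomials of degree at most $d$. Let $Z^N_{i,g}$ be (3) with both series stopped at $t=N$. Let $\hat B_d$ have as rows the sample means of $(Z^N_{i,g})^\sharp$.

**Lemma 3.3.** For fixed $d$, it holds that $\mathbb E\|\hat B_d-B_d\|\le C\big(M^{-1/2}+(\alpha L)^N\big)$.

*Proof.* The truncation bias is at most $C(\alpha L)^N$. By Jensen's inequality, the $L^2$ norm of $(Z^N_{i,g})^\sharp(y)$ is at most that of $Z^N_{i,g}$ evaluated at $(\eta_t+v_t+\mathrm iv'_t)_t$. Given the trajectory, these arguments are independent over time. Hence the $t$-th term has $L^2$ norm at most $C(\alpha L)^t$, and the variance is bounded uniformly in $N$. ∎

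### 3.3. The complete algorithm

**Algorithm 1.** Given trajectory data and a degree $d$:

1. Compute $\hat B_d$.
2. Return $\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat B_d\theta\|^2$.

The operation $\sharp$ factorizes over time, so the first step takes $O(MN)$ operations. The second step is a convex least-squares problem.

## 4. Convergence rate analysis

The first lemma shows that one degree serves all experts. Let $\Theta_0$ be the linear hyperplane parallel to the affine hyperplane that contains $\Theta$.

**Lemma 4.1.** Under Assumptions 2.3 and 2.4, there are $d$ and $c>0$ such that $\|B_d\vartheta\|\ge c\|\vartheta\|$ for all $\vartheta\in\Theta_0$ and all experts $(\theta,\rho)$.

*Proof.* Otherwise, for each $d$ there are an expert $(\theta_d,\rho_d)$ and a unit vector $\vartheta_d\in\Theta_0$ with $\|B_d\vartheta_d\|\le1/d$. Along a subsequence, $\theta_d\to\theta$, $\vartheta_d\to\vartheta$, and $\rho_d\to\rho\in\mathcal D$ in the weak-$*$ topology of $L^\infty$.

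For almost every initial state and noise sequence, the trajectory of $\pi_\theta$ meets no tie in (1). The action values are continuous in $\theta$. Hence, on any finite horizon, the trajectory of $\pi_{\theta_d}$ eventually coincides with it. The series in (3) converge uniformly, so $\mathbb E[Z_{i,g}\mid x_0=\cdot\,]$ converges in $L^1(\lambda)$.

It follows that $\vartheta^\top\mathbb EZ_{i,g}=0$ for all $i,g$ under $(\theta,\rho)$. By Proposition 3.2, the unit vector $\vartheta\in\Theta_0$ is a multiple of $\theta\notin\Theta_0$, a contradiction. ∎

The next lemma says that Gaussian noise hides everything except low-degree moments. Let $G$ be the density of a fixed non-degenerate centred isotropic Gaussian, and fix a ball around the origin.

**Lemma 4.2.** There is a smooth Hilbert-space-valued map $\Psi$ with the following properties.

(i) If $\mu,\mu'$ are finite measures on the ball and $\mu$ has mass $m_0>0$, then
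$$\int\frac{((\mu'-\mu)*G)^2}{\mu*G}\le\frac C{m_0}\Big\|\int\Psi\,\mathrm d(\mu'-\mu)\Big\|^2.$$

(ii) For each $k\ge1$, some polynomial map $\Psi_k$ of degree at most $k$ satisfies $\|\Psi-\Psi_k\|\le r_k:=(C/k)^{k/2}$ on the ball.

*Proof.* Rescale so that $G$ is standard. From $\|y-z\|^2\le\frac32\|y\|^2+3\|z\|^2$ we get $(\mu*G)(y)\ge cm_0e^{-3\|y\|^2/4}$. So (i) holds with $\Psi(z):=G(\cdot-z)e^{3\|\cdot\|^2/8}\in L^2$.

This map extends to an entire map with $\|\Psi(z)\|\le Ce^{C\|z\|^2}$. Apply Cauchy's estimate to $\zeta\mapsto\Psi(\zeta z)$ on $|\zeta|=\sqrt j$. It bounds the Taylor term of degree $j$ by $(C/j)^{j/2}$ on the ball. Summing over $j>k$ gives (ii). ∎

We use this lemma with Le Cam's two-point bound. If the one-sample laws of two experts have $\chi^2$-divergence at most $1/(2M)$, then their $M$-sample laws are within $1/2$ in total variation. The minimax risk is then at least a quarter of the distance between their parameters.

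The following form of the elliptical potential lemma [13] takes the place of any regularity of the switching surfaces.

**Lemma 4.3.** Let $z_1,\dots,z_J$ lie in a Euclidean space of dimension $D$, with $\sum_j\|z_j\|^2\le E$. Let $\varepsilon>0$ and $0<\beta\le1$. For all but at most $2\beta^{-2}D\log(1+E/\varepsilon^2)$ indices $j$, there are $c_i\in[-\beta,\beta]$ with $\|z_j-\sum_{i<j}c_iz_i\|\le\varepsilon$.

*Proof.* Put $H_j:=\varepsilon^2I+\sum_{i<j}z_iz_i^\top$, $h:=H_j^{-1}z_j$ and $c_i:=z_i^\top h$. Then
$$z_j-\sum_{i<j}c_iz_i=\varepsilon^2h,\qquad l_j:=z_j^\top h=\varepsilon^2\|h\|^2+\sum_{i<j}c_i^2.$$
So $j$ has the required property whenever $l_j\le\beta^2$. Since $\det H_{j+1}=(1+l_j)\det H_j$, we have $\sum_j\log(1+l_j)\le D\log(1+E/\varepsilon^2)$. Each index with $l_j>\beta^2$ contributes at least $\beta^2/2$ to this sum. ∎

The last lemma shows that the initial density can produce any small reweighting of the occupation measure.

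**Lemma 4.4.** Under Assumption 2.2, there are $\beta\in(0,1]$ and $u_-<u_+$, independent of $N$, and a probability density $m$ with the following property. If $u\in[u_-,u_+]$, $|g-1|\le3\beta$ and $\int gm\,\mathrm d\lambda=1$, then $gm$ is the state density of $\mu^N$ for some expert $(\theta(u),\rho)$ with $\rho\in\mathcal D$.

*Proof.* Let $Q_u$ propagate densities under $\pi_{\theta(u)}$, and let all norms be those of $L^\infty$. Since $Q_u$ contracts $L^1$ and maps $L^1$ to $L^\infty$ with norm at most $K$, we have $\|Q_u^t\|\le K$ for all $t$. The state density of $\mu^N$ is $T_u\rho$, where $T_u:=\gamma\sum_{t<N}(\alpha Q_u)^t$. This operator preserves integrals, and
$$T_u^{-1}=\gamma^{-1}(I-\alpha Q_u)\sum_{j\ge0}(\alpha Q_u)^{jN},\qquad\|T_u^{-1}\|\le\frac{2K}{1-\alpha}.$$

Split $[0,1]$ into $\lceil1/\beta\rceil$ equal intervals. Each state switches in at most one of them. So on one of them, $[u_-,u_+]$, the switching states have measure at most $\beta$. On this interval $\|Q_u-Q_{u_-}\|\le K\beta$. Telescoping gives $\|Q_u^t-Q_{u_-}^t\|\le tK^3\beta$, and hence $\|T_u-T_{u_-}\|\le C\beta$.

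Take $m:=T_{u_-}1\le K$. Then
$$T_u^{-1}(gm)-1=T_u^{-1}\big[(g-1)m+(T_{u_-}-T_u)1\big]$$
has norm at most $C\beta$, with $C$ depending only on $K$ and $\alpha$. Choose $\beta$ so that this is at most $1/2$. ∎

We can now prove the main result.

**Theorem 4.5.** Let Assumption 2.1 hold, and let $N\ge1$ and $M\ge16$.

(i) Under Assumption 2.2, $\ \mathcal R_{\rm occ}\ge c\,(\log M)^{-(2n+1)}$.

(ii) Under Assumptions 2.3 and 2.4, Algorithm 1 with the degree of Lemma 4.1 gives $\ \mathcal R_{\rm traj}\le C\big(M^{-1/2}+(\alpha L)^N\big)$.

*Proof.* **Part 1 (Two close experts).** Take $\beta,u_\pm,m$ from Lemma 4.4. Let $\varepsilon:=c_0/M$, with a small constant $c_0\le\beta/4$, and choose $k\le C\log M$ with $r_k\le\varepsilon$. Define
$$\Phi(x,a):=\Big(\int\Psi_k(x,a,x')\,Q(\mathrm dx'\mid x,a),\ 1\Big).$$
This map is bounded uniformly in $k$. Its values span a space of dimension at most $|A|(k+1)^{2n}+1$.

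Let $u_-=u_0<\dots<u_J=u_+$ be equally spaced, and write $\pi_j:=\pi_{\theta(u_j)}$. The shells $D_j:=\{\pi_{j-1}\ne\pi_j\}$ are disjoint. On $D_i$, the policy $\pi_j$ equals $\pi_J$ if $j\ge i$, and $\pi_0$ otherwise. Put
$$z_j^+:=\int_{D_j}\Phi(x,\pi_J(x))\,m\,\mathrm d\lambda,\qquad z_j^-:=\int_{D_j}\Phi(x,\pi_0(x))\,m\,\mathrm d\lambda.$$
Then $\sum_j\|z_j^\pm\|\le C$, whatever the value of $J$.

Apply Lemma 4.3 to $(z_j^+)$ in increasing order and to $(z_j^-)$ in decreasing order. For some $J\le C(\log M)^{2n+1}$, there is an index $j$ that is exceptional for neither sequence. Thus there are $|c_i|\le\beta$ with
$$\Big\|z_j^+-\sum_{i<j}c_iz_i^+\Big\|\le\varepsilon,\qquad\Big\|z_j^--\sum_{i>j}c_iz_i^-\Big\|\le\varepsilon.$$
Let $g_0$ equal $1-c_i$ on $D_i$ for $i<j$, equal $1+c_i$ on $D_i$ for $i>j$, and equal $1$ elsewhere. Then
$$\Big\|\int\Phi(x,\pi_j(x))\,g_0m\,\mathrm d\lambda-\int\Phi(x,\pi_{j-1}(x))\,m\,\mathrm d\lambda\Big\|\le2\varepsilon.\tag{4}$$

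**Part 2 (Indistinguishability).** The last coordinate of (4) gives $|\int g_0m\,\mathrm d\lambda-1|\le2\varepsilon$. So $g:=g_0/\int g_0m\,\mathrm d\lambda$ satisfies $|g-1|\le3\beta$. By Lemma 4.4, there are experts with parameters $\theta(u_{j-1})$ and $\theta(u_j)$ whose occupation measures have state densities $m$ and $gm$.

Replacing $g_0$ by $g$ and $\Psi_k$ by $\Psi$ changes (4) by at most $C\varepsilon$. By Lemma 4.2, the two laws of a noisy sample have $\chi^2$-divergence at most $C\varepsilon^2\le1/(2M)$. The two parameters are at distance at least $c/J$, which proves (i).

**Part 3 (Upper bound).** We have $\hat\theta-\theta\in\Theta_0$, $B_d\theta=0$ and $\|\hat B_d\hat\theta\|\le\|\hat B_d\theta\|$. Lemma 4.1 therefore gives
$$c\|\hat\theta-\theta\|\le\|B_d\hat\theta\|\le2\|\hat B_d-B_d\|\max_{\theta'\in\Theta}\|\theta'\|,$$
and (ii) follows from Lemma 3.3. ∎

When all the assumptions hold, accuracy $\varepsilon$ is thus reached with $O(\varepsilon^{-2})$ trajectories of length $O(\log(1/\varepsilon))$. It requires $\exp(c\,\varepsilon^{-1/(2n+1)})$ occupation samples, at any horizon.

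## 5. A temperature control system

Theorem 4.5 leaves open whether the gap comes only from long trajectories, or only from pooling different times. The following example shows that neither is needed. Let $X=[-2,2]$, $A=\{-1,1\}$, and
$$x_{t+1}=\tfrac12(x_t+a_t)+\xi_t,\qquad\ell(x,a)=(x-u)^2,$$
where $\xi_t$ is uniform on $[-\sigma,\sigma]$ and the set point $u$ is unknown. Up to an additive constant, this is $\theta=(1,u)$ with $\varphi=(x^2,-2x)$. We allow $\sigma=0$, and constants depend on $\sigma$ only where a subscript says so.

**Lemma 5.1.** For each $\alpha\in(0,1)$, there are $\kappa>0$ and $b_0,\sigma_0\in(0,\frac1{16}]$ with the following property. If $b:=\kappa u\in[-b_0,b_0]$ and $\sigma\le\sigma_0$, then the unique optimal action is $1$ for $x<b$ and $-1$ for $x>b$. Moreover, $a_{t+1}=-a_t$ for all $t\ge1$.

*Proof.* First let $u=\sigma=0$, and let $W(|x|)$ be the cost of the policy $a=-\operatorname{sign}x$. On $[0,1]$, $W(y)=\sum_t\alpha^t\big(\frac13+(-\frac12)^t(y-\frac13)\big)^2$ is quadratic, with $W'(\frac12)>0$ and $W'(\frac14)\le\frac23$.

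For $y=|x|\in(0,1]$, the other action raises the continuation cost by $W(\frac{1+y}2)-W(\frac{1-y}2)=yW'(\frac12)>0$. For $y=1+2z\in[1,2]$, it raises it by
$$W(1+z)-W(z)=1+2z-\alpha(\tfrac12-z)W'(\tfrac14)>0.$$
So $W(|x|)$ solves the Bellman equation, with a unique minimizer for $x\ne0$. The action values converge uniformly as $(u,\sigma)\to0$. Hence, for small $(u,\sigma)$, the action $-\operatorname{sign}x$ remains the unique optimum on $|x|\ge\frac1{16}$.

Now let $|x|\le\frac1{16}$. After either first action $a$, the states alternate in sign and have modulus in $[\frac18,\frac58]$. Their means are $2^{-t}x+ac_t$, with $c_t:=(2^{-t}-(-1)^t)/3$, and their variances do not depend on $a$. The value of action $1$ minus that of action $-1$ is therefore
$$4\big[H(\alpha/2)\,x-H(\alpha)\,u\big],\qquad H(s):=\sum_{t\ge1}s^tc_t=\frac{s}{(2-s)(1+s)}.$$
This gives the threshold, with $\kappa=H(\alpha)/H(\alpha/2)$. Finally, $|x_1|\le\frac58$ always, and any state in $[-\frac58,\frac58]$ is sent to the other side of $b$ within that interval. ∎

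We take $\Theta=\{(1,u):|\kappa u|\le b_0\}$ and estimate $b$. For $\sigma>0$, all the assumptions of Section 2 hold: $b$ is a visited switching point, and the second coordinate of its gap is $-4H(\alpha)\neq0$.

The alternation of the actions removes the dependence on $N$. For $t\ge1$, the state $x_t$ equals $2^{1-t}x_1$ plus a known function of $a_1,\xi_1,\dots,\xi_{t-1}$, and $\sum_{t\ge1}4^{1-t}=\frac43$. Hence:

> **(S)** The block $(y_1,\dots,y_N)$ can be simulated from $a_1$ and $x_1+\mathcal N(0,\frac34\sigma_v^2)$, without knowing $(b,\rho)$.

The lower bounds also use a classical polynomial estimate.

**Lemma 5.2.** Let $I$ be an interval of length at least $l$, and let $\deg p\le k$. At every point within $2k^{-2}$ of $I$, it holds that $|p|\le C_lk^2\int_I|p|$ and $|p'|\le C_lk^4\int_I|p|$.

*Proof.* Markov's inequality gives $\max_I|p'|\le2k^2\max_I|p|/|I|$. So $|p|$ exceeds half its maximum on a subinterval of length $|I|/(4k^2)$, which proves both bounds on $I$. By Chebyshev's extremal inequality, passing to the enlarged interval costs at most a factor $\cosh(k\operatorname{arcosh}(1+4/(lk^2)))\le e^{\sqrt{8/l}}$. ∎

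The next lemma records what single-time moments can achieve.

**Lemma 5.3.** Some estimator based on cut data has risk at most $Ck_M^{-2}$, and at most $C\sigma^{-1}k_M^{-4}$ if $\sigma>0$.

*Proof.* We may assume that $M$ is large. Let $k:=\lceil k_M/6\rceil$. Estimate $\mathbb E[x_t^i\mathbf 1\{a_t=-1\}]$, for $t=0,1$ and $i\le3k$, as in Section 3.2. Each estimate has variance at most $(Ck)^{3k}/M$. Select an expert whose moments minimize the maximum distance to these estimates, up to $1/M$. The maximum distance $\varepsilon$ between its moments and the true ones satisfies $C^k\,\mathbb E\varepsilon\le M^{-1/4+o(1)}$.

Call the two thresholds $b\le b'=b+\delta$. For $1\le j\le k$, define a polynomial of degree $j-1$ by
$$p(x):=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^2,\qquad x-b=4\sin^2\phi.$$
On $[b,b+4]$ we have $0\le p\le\min\{1,4j^{-2}(x-b)^{-1}\}$, and $p\ge4/\pi^2$ on $[b,b+j^{-2}]$. Hence $\int_b^2p^3\ge cj^{-2}$ and $\int_b^2(x-b)p^3\le Cj^{-4}$. The polynomials used below have coefficients bounded by $C^k$.

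The expectation of $(b'-x_0)p(x_0)^3\mathbf 1\{a_0=-1\}$ is non-positive under threshold $b'$. Under threshold $b$, it is at least $c\delta j^{-2}-Cj^{-4}$. Taking $j=k$ gives
$$\delta\le Ck^{-2}+C^k\varepsilon,\tag{5}$$
which proves the first bound.

Now let $\sigma>0$. For either expert, the Lebesgue density of $(x_0+a_0)/2$ is at most $2$, and it is at least $\frac12$ within $\sigma$ of the threshold. So the density $w$ of $x_1$ is $\sigma^{-1}$-Lipschitz, is at least $\frac12$ at the threshold, and vanishes at $2$. Let $P:=(x-b)p^3$. For the expert with threshold $\tilde b\in\{b,b'\}$,
$$-\mathbb E\big[P'(x_1)\mathbf 1\{a_1=-1\}\big]=P(\tilde b)w(\tilde b)+\int_{\tilde b}^2Pw'.$$
If $\delta\le j^{-2}$, comparing the two experts gives $\delta\le C\sigma^{-1}j^{-4}+C^k\varepsilon$. By (5), the condition $\delta\le j^{-2}$ holds for $j=\lfloor ck\rfloor$, except with probability $M^{-1/4+o(1)}$. This proves the second bound. ∎

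### 5.1. Impact of the process noise level

**Theorem 5.4.** Uniformly over $N\ge1$, $M\ge16$ and $0\le\sigma\le\sigma_0$,
$$\mathcal R_{\rm traj}\asymp\min\Big\{\Big(\frac{\log\log M}{\log M}\Big)^2,\ \frac1{\sigma^2\sqrt M}\Big\}.$$

*Proof.* **Part 1 (Upper bound).** The first term is given by Lemma 5.3. For the second, let $z:=(x_0+a_0)/2$, so that $\xi_0=x_1-z$. Direct integration gives, for any polynomial $g$,
$$\mathbb E\big[\mathbf 1\{a_1=-1\}\big(2\xi_0g(x_1)-(\sigma^2-\xi_0^2)g'(x_1)\big)\big]=g(b)\,\mathbb E\frac{(\sigma^2-(b-z)^2)_+}{2\sigma}.$$
Call this quantity $E_0$ for $g=1$ and $E_1$ for $g=x$. Then $E_1=bE_0$. Also $E_0\ge\sigma^2/3$, because $z$ has density at least $\frac12$ on $[b-\sigma,b+\sigma]$.

Since $\mathbf 1\{a_1=-1\}=(1-a_1)/2$, both quantities are means of polynomials in $(\eta_0,\eta_1)$ with bounded degree and coefficients. They thus have unbiased estimates with variance at most $C/M$. The estimator $\hat b:=\hat E_1/\max\{\hat E_0,\sigma^2/3\}$ satisfies
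$$|\hat b-b|\le3\sigma^{-2}\big(|\hat E_1-E_1|+|\hat E_0-E_0|\big).$$

**Part 2 (Two close experts).** Let $k\ge2$ and $0<\delta\le b_0$ satisfy $2\delta+2\sigma\le k^{-2}$. Given $\xi_0=\xi$, the four values of $(a_0,a_1)$ correspond to four intervals $I_j(b,\xi)$ of initial states. They are separated by the points
$$-1+2b-2\xi,\qquad b,\qquad1+2b-2\xi.$$
Put $m_j(\cdot,\xi):=\mathbf 1_{I_j(\delta,\xi)}-\mathbf 1_{I_j(0,\xi)}$. Let $I_j^\circ$ be $I_j(0,0)$ shortened by $k^{-2}$ at each end, so that it lies in every $I_j(\delta,\xi)$.

By Lemma 5.2, $|\int p\,m_j(\cdot,0)|\le C\delta k^2\int_{I_j^\circ}|p|$ whenever $\deg p\le k$. The Hahn–Banach theorem gives $q_j$ supported on $I_j^\circ$ with
$$|q_j|\le C\delta k^2,\qquad\int p\,\big(q_j+m_j(\cdot,0)\big)=0\quad(\deg p\le k).\tag{6}$$
Taking $p=1$ shows that $\sum_jq_j$ has integral zero. So, if $\delta k^2$ is small, both $(b,\rho)=(0,1)$ and $(b,\rho)=(\delta,1+\sum_jq_j)$ are admissible.

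**Part 3 (Indistinguishability).** By (S), we may suppose that the data are the exact actions $(a_0,a_1)$ together with $(x_0,x_1)+\mathcal N(0,\frac34\sigma_v^2I)$. Let $\nu_j,\nu_j'$ be the two laws of $(x_0,x_1)$ restricted to the $j$-th action pair. The measure $\nu_j$ has mass $\frac14$. With $F_j(x,\xi):=\Psi(x,\frac{x+a_0}2+\xi)$,
$$4\!\int\!\Psi\,\mathrm d(\nu_j'-\nu_j)=\mathbb E\!\int\!F_j(x,\xi)\big(q_j+m_j(x,0)\big)\mathrm dx+\mathbb E\!\int\!F_j(x,\xi)\big(m_j(x,\xi)-m_j(x,0)\big)\mathrm dx.$$
By (6) and Lemma 4.2(ii), the first term has norm at most $C\delta k^2r_k$.

Exactly one endpoint of $I_j$ depends on $\xi$. So the integral in the second term is $\pm\int_e^{e+2\delta}[F_j(x-2\xi,\xi)-F_j(x,\xi)]\,\mathrm dx$, with $e\in\{-1,1\}$. It vanishes at $\xi=0$, and its second derivative in $\xi$ is $O(\delta)$. As $\mathbb E\xi=0$, its mean is $O(\delta\sigma^2)$. Lemma 4.2(i) now yields
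$$\chi^2\le C\delta^2(\sigma^2+k^2r_k)^2.$$

Choose $k:=\min\{\lceil C_1k_M\rceil,\lfloor(4\sigma)^{-1/2}\rfloor\}$ with $C_1$ large. In the first case $k^2r_k\le M^{-1/2}$, and in the second case $k^2r_k\le Ck^{-4}\le C\sigma^2$. With a small enough $c$, the choice $\delta:=c\min\{k_M^{-2},\sigma^{-2}M^{-1/2}\}$ meets the requirements of Part 2 and gives $\chi^2\le1/(2M)$. ∎

Thus process noise of amplitude $\sigma\le M^{-1/4}$ leaves the logarithmic rate of the deterministic system unchanged. Amplitude $M^{-1/4+\varepsilon}$ already gives the rate $M^{-2\varepsilon}$.

### 5.2. Impact of cutting one link

**Theorem 5.5.** Fix $\sigma\in(0,\sigma_0]$. Uniformly over $N\ge1$ and $M\ge16$,
$$\mathcal R_{\rm cut}\asymp_\sigma\Big(\frac{\log\log M}{\log M}\Big)^4,\qquad\text{whereas}\qquad\mathcal R_{\rm traj}\asymp_\sigma M^{-1/2}.$$

*Proof.* Only the lower bound for cut data remains.

**Part 1 (Matching both marginals).** Let $0\le\delta\le\min\{b_0,(k+1)^{-2}\}$. For four polynomials $p_0^\pm,p_1^\pm$ of degree at most $k$, let
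$$F_{b,b'}(x):=\mathbb E\big[p_0^{a_0}(x_0)+p_1^{a_1}(x_1)\mid x_0=x\big],$$
computed with threshold $b$ at time $0$ and threshold $b'$ at time $1$. The function $F:=F_{\delta,\delta}$ is piecewise polynomial of degree at most $k+1$. Its knots are $\delta$ and $2\delta\pm1\pm2\sigma$, and every piece has length at least $4\sigma$.

The function $F_{\delta,\delta}-F_{0,\delta}$ is supported on $[0,\delta]$. There it equals the difference of the two polynomials that represent $F$ on either side of the knot $\delta$. By Lemma 5.2, its integral is at most $C_\sigma\delta k^2\|F\|_1$ in absolute value.

Next, $|\int(F_{0,\delta}-F_{0,0})|\le4\int_0^\delta|p_1^--p_1^+|$. The two polynomials that represent $F$ beside the knot $2\delta-1-2\sigma$ differ by
$$\Delta(x)=\frac1{2\sigma}\int_\delta^{(x+1)/2+\sigma}(p_1^--p_1^+).$$
Hence $(p_1^--p_1^+)(y)=4\sigma\Delta'(2y-1-2\sigma)$. For $y\in[0,\delta]$, Lemma 5.2 bounds this by $C_\sigma k^4\|F\|_1$. Altogether,
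$$\Big|\int(F_{\delta,\delta}-F_{0,0})\Big|\le\tfrac12\|F_{\delta,\delta}\|_1\qquad\text{for }\delta\le\delta_*:=c_\sigma k^{-4}.$$

By the Hahn–Banach theorem, there is $q$ with $|q|\le\frac12$ such that $\int F_{\delta,\delta}(1+q)=\int F_{0,0}$ for every choice of the four polynomials. Constant polynomials give $\int q=0$. Thus the expert $(\delta,1+q)$ is admissible. At times $0$ and $1$, and for each action, it has the same state moments up to degree $k$ as the expert $(0,1)$.

Let $y_+:=(y_1,\dots,y_N)$. Let $\Pi_\delta$ be the law of $M$ copies of $y_0$ and $M$ copies of $y_+$, all independent, under the expert just constructed. Lemma 4.2 and (S) give $\|\Pi_\delta-\Pi_0\|_{\rm TV}\le CMr_k$.

**Part 2 (Residual dependence).** Let $\mathbb P_\delta$ be the actual law of the cut data. Let $1=\varsigma_0\ge\varsigma_1\ge\cdots$ be the singular values of the conditional expectation operator between $y_0$ and $y_+$. Then $\sum_{j\ge1}\varsigma_j^2$ is their $\chi^2$-information, and $\varsigma_1$ is their maximal correlation.

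When the former is finite, the broken sample formula [14], [15, Thm. 1] states that $\mathbb E_{\Pi_\delta}(\mathrm d\mathbb P_\delta/\mathrm d\Pi_\delta)^2$ is the coefficient of $z^M$ in $\prod_{j\ge0}(1-z\varsigma_j^2)^{-1}$. It is therefore at most $\prod_{j\ge1}(1-\varsigma_j^2)^{-1}$.

Since $y_0$ and $y_+$ are independent given $\eta_0$, it suffices to bound the two dependence measures for the pair $(y_0,\eta_0)$. Its $\chi^2$-information is at most $C$, by Lemma 4.2(i) with $\mu'$ a point mass. Moreover, all the densities $G(\cdot-\eta)$ dominate $cG_0$ for one fixed probability density $G_0$. If $h(\eta_0)$ has mean zero and variance one, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(\mathbb E[h\mid y_0]\big)^2=\int\frac{\big(\int h(\eta)\,(G(y-\eta)-cG_0(y))\,\mu_0(\mathrm d\eta)\big)^2}{(\mu_0*G)(y)}\,\mathrm dy\le1-c.$$
So $\varsigma_1^2\le1-c$, and the second moment of the likelihood ratio is at most a constant $C_2$.

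**Part 3 (Testing).** Let $J:=\lceil8C_2\rceil$, and choose $k\le Ck_M$ so that the total variation bound of Part 1 is at most $1/J$. Put $\delta_j:=j\delta_*/J$ for $1\le j\le J$. For any estimator, the events $\mathcal E_j:=\{|\hat b-\delta_j|<\delta_*/(2J)\}$ are disjoint. Hence $\Pi_0(\mathcal E_j)\le1/J$ for some $j$, and
$$\mathbb P_{\delta_j}(\mathcal E_j)\le\sqrt{C_2\,\Pi_{\delta_j}(\mathcal E_j)}\le\sqrt{2C_2/J}\le\tfrac12.$$
The risk at this expert is at least $\delta_*/(4J)\ge c_\sigma k_M^{-4}$. ∎

**Remark 5.6 (Relation to the estimator of [1]).** For $N=1$, the algorithm of [1] uses exactly the occupation data, so Theorem 4.5(i) applies to it directly. For larger $N$, its sample moments are functions of the cut data. Theorem 5.5 then applies for all polynomial degrees, provided that its weight matrix is deterministic. The data-dependent weight matrix for $N>1$ is not covered.

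## 6. Conclusion

In this work, we showed that reducing noisy demonstrations to their occupation measure can increase the sample complexity of IOC from polynomial to exponential. The lost information is the correlation between a disturbance and the action that follows it, and a least-squares method recovers it. The gap is proved for finite action sets. The general upper bound uses trajectories of logarithmic length, and the exponent $2n+1$ is not claimed to be optimal. For the temperature controller, two time steps suffice, and the rates for trajectory and cut data are exact up to constants.
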